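\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in,papersize={8.5in,11in}]{geometry}
\usepackage{times,hyperref}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\ov}{\mathrm{ov}}

\title{An Almost Quadratic Quantum Speedup from a Cold Start\\ for Reversible Markov Chains on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic quantum speedup for mixing usually relies on a warm start or on a given sequence of slowly varying chains. We show that an almost quadratic speedup needs neither when the chain is reversible and its transition graph is planar, or excludes any fixed minor. Assume access to the quantum walk and to the unnormalized stationary weights, and lower bounds $\delta$ and $\pi_*$ on the spectral gap and the stationary probabilities. For every fixed $\eta>0$, a multi-level algorithm prepares the stationary quantum state to constant error from any one initial state with $\co(\delta^{-1/2}(\delta\pi_*)^{-\eta})$ queries. The exponent $1/2$ is optimal. The same method finds a marked state with $\co(H^{1/2}(H/\pi_*)^{\eta})$ queries, given a bound $H$ on the hitting time from the initial state.
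\end{abstract}

\section{Introduction}

A reversible Markov chain with spectral gap $\delta$ approaches its stationary distribution $\pi$ from any initial state in $\co(\delta^{-1}\log\frac1{\pi_*})$ steps, where $\pi_*$ is the smallest stationary probability. Since the introduction of quantum walks \cite{aakv,szegedy}, a central question has been when $\delta^{-1}$ can be replaced by $\delta^{-1/2}$. A quantum walk can recognize the state $\ket{\pi}=\sum_x\sqrt{\pi(x)}\ket{x}$ at this cost, but amplifying it from one initial state costs a further factor of up to $\pi_*^{-1/2}$. This factor is not expected to disappear for all chains \cite{ats}. It has been avoided for special lattice walks \cite{richter}, for distributions of a known shape \cite{db}, and when one is given a slowly varying sequence of chains with good gaps \cite{ats,wa}. For the simple random walk on a general graph with $E$ edges, Apers \cite{apers} obtained the complexity $\widetilde\co(E^{1/3}\delta^{-1/3})$.

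Li \cite{li} proposed to obtain the warm start from the geometry of the state space, by passing from coarse to fine Ulam--Galerkin discretizations of a continuous kernel. His analysis assumes that all the coarse chains are reversible, with comparable gaps and regular densities. Its overlap estimate is informative only when the mesh size is already small compared with the gap. This leaves open whether geometry alone can supply a warm start, when the transition probabilities may contain barriers, traps and bottlenecks at all scales.

This paper answers the question for planar geometry and, more generally, for transition graphs that exclude a fixed minor. Examples are reversible chains that move along the edges of an arbitrary mesh on a fixed surface, and chains on graphs of bounded treewidth. Our main result (Theorem~\ref{thm:mix}) is that $\ket\pi$ can be prepared from any initial state with $\co(\delta^{-1/2}(\delta\pi_*)^{-\eta})$ queries, for every fixed $\eta>0$. The algorithm is given no embedding and no coarse chains, and the degrees and weights are unrestricted. For the simple random walk on a bounded-degree planar graph with $n$ states and gap of order $1/n$, the cost is $\co(n^{1/2+\eta})$, compared with $\widetilde\co(n^{2/3})$ in \cite{apers}.

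The method also applies to search (Theorem~\ref{thm:search}). Whether quantum walks speed up the hitting time from a single state was asked in \cite{apers}. Apers and Piddock \cite{ap} proved this for trees, with only logarithmic overhead, and the extension to other graphs is posed as an open problem in \cite{arz}. We obtain it for all graphs excluding a fixed minor, with an arbitrarily small polynomial overhead.

Our levels are time scales, and each level computes the coarse grids that the next one needs. We use electric flow sampling \cite{belovs,piddock} and its interpretation as a stopping rule \cite{ap}. The grids play a role similar to the seed sets of \cite{apers}, and the recursive use of amplitude amplification follows the pattern of \cite{aa}. The new ingredients are two facts about classical random walks on minor-free graphs, Lemmas~\ref{lem:hub} and \ref{lem:cover}.

\medskip
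\emph{Problem Setup. ---} Let $P$ be an irreducible Markov chain on a finite set $V$ with $|V|\ge2$. We are given a state $x_0$, a lower bound $\delta\in(0,1]$ on $1-\lambda_2(P)$, and a lower bound $\pi_*>0$ on $\min_x\pi(x)$. A \emph{query} is a use, possibly controlled or inverted, of the map
\[
\ket{x,0}\mapsto\sum_y\sqrt{P(x,y)}\,\ket{x,y},
\]
or of an oracle for $m(x)=\pi(x)/\pi(x_0)$. In the search problem we may also query membership in a marked set $\cm\subset V$. For mixing we put $\cm=\emptyset$. Complexity always means the number of queries.

\medskip
\noindent\emph{Problem:} Given $\epsilon\in(0,1)$, prepare a state within trace distance $\epsilon$ of $\ket\pi$.

\medskip
\noindent\emph{Main Assumption: $P$ is reversible, and the graph with edges $\{xy: x\neq y,\ P(x,y)>0\}$ has no $K_h$ minor, for a fixed $h$.}

\medskip
\emph{Electric networks. ---} For a time scale $T\ge1$, add a cemetery state $\partial$ and put
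\begin{equation}\label{net}
c_{xy}=m(x)P(x,y),\qquad c_{x\partial}=k(x)=m(x)\big(T^{-1}+1_{\cm}(x)\big),\qquad d(x)=\sum_{y\in V\cup\{\partial\}}c_{xy}.
\end{equation}
The \emph{walk} $X_t$ moves from $x$ to $y$ with probability $c_{xy}/d(x)$ and stays at $\partial$ once there. Thus it follows $P$ until it dies. Let $Z$ be its last state in $V$.

We call a network with symmetric conductances an \emph{$N$-network} if its graph on $V$ has no $K_h$ minor, $|V|\le N$, $\sum_xd(x)\le N$ and $k\ge1/N$. The network \eqref{net} is an $N$-network for every $N\ge3T/\pi_*$. Killing the walk when it leaves a set $\Omega\subset V$ gives another $N$-network, whose quantities carry a superscript $\Omega$. Since $N$ can be enlarged, we always assume that it is large in terms of the fixed constants.

Functions on $V$ are extended by zero to $\partial$. With sums over $y\in V\cup\{\partial\}$, define
\[
Lf(x)=\sum_yc_{xy}\big(f(x)-f(y)\big),\qquad \Gamma_f(x)=\sum_yc_{xy}\big(f(x)-f(y)\big)^2,\qquad \ce(f)=\sum_xf(x)Lf(x).
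\]
Let $G=L^{-1}$ and $R(x)=G(x,x)$, so that $1/N\le R\le N$. The expected number of visits to $y$ from $x$ is $G(x,y)d(y)$, and
\begin{equation}\label{hit}
\Pr\nolimits_x[\text{hit }y]=G(x,y)/R(y).
\end{equation}
A \emph{potential} is a function $\phi=Ga$ with $a\ge0$. The process $\phi(X_t)$ is a supermartingale, and $\phi$ attains its maximum on the support of $a$. The identity $L(\phi^2)=2\phi L\phi-\Gamma_\phi$ gives
\begin{equation}\label{qv}
G\Gamma_\phi\le2\|\phi\|_\infty\,\phi .
\end{equation}
If the walk starts at $u$ and $\sigma$ is the first time at which $G(u,X_t)<\gamma$, then
\begin{equation}\label{maxp}
\E\,G(X_\sigma,x)\le\gamma\qquad\text{for all }x\in V.
\end{equation}
Indeed, the left side is a potential, it is at most $G(u,x)$, and its source is supported where $G(u,\cdot)<\gamma$.

A \emph{flow sample} of a nonzero potential $\phi$ is a state drawn from $\mu_\phi=(\Gamma_\phi+k\phi^2)/(2\ce(\phi))$. This is a probability distribution, and
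\begin{equation}\label{flow}
\frac{\Gamma_\phi}{2\ce(\phi)}\le\mu_\phi\le\frac{\Gamma_\phi}{\ce(\phi)},\qquad \mu_\phi\ge\frac{k\phi^2}{\ce(\phi)}.
\end{equation}

\emph{Hubs. ---} Let $\nu_y(z)=G(y,z)k(z)$ be the law of $Z$ for the walk from $y$, and let
\[
\ov(y,y')=\sum_z\min\big(\nu_y(z),\nu_{y'}(z)\big).
\]
The first lemma says that if the walk forgets its starting point, then some single state is visited with substantial probability. It is the only place where the excluded minor is used.

\begin{lemma}\label{lem:hub}
Let $\mu$ be a measure of mass at most one on an $N$-network, and suppose that $p=\sum_{y,y'}\mu(y)\mu(y')\,\ov(y,y')\ge1/N$. Then some $v\in V$ satisfies
\[
\sum_y\mu(y)\Pr\nolimits_y[\text{hit }v]\ge c_h\,p^4/\log^5N,
\]
where $c_h>0$ depends only on $h$.
\end{lemma}

This is in the spirit of the theorem of Benjamini and Schramm \cite{bs} that transient planar graphs of bounded degree carry nonconstant bounded harmonic functions. The proof, in Appendix~\ref{app:hub}, combines the flow method of Biswal, Lee and Rao \cite{blr} with a dyadic routing along intersecting paths.

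\medskip
\emph{Coarse grids. ---} Fix $\alpha\in(0,1/15]$ and put
\[
M=N^\alpha,\qquad B=M^{15},\qquad\theta_i=NM^{-i},\qquad S_i=\{x\in V:R(x)\le\theta_i\}.
\]
The \emph{rank} of $x$ is the largest $i$ with $x\in S_i$. It lies between $0$ and $\ell_*=\lfloor2/\alpha\rfloor$. We consider the $\co(\log N)$ pairs $(i,\gamma)$ in which $0\le i\le\ell_*$ and $\gamma\in[N^{-3},N]$ is a power of two. The triple $(u,i,\gamma)$ is \emph{admissible} if $\max(R(u),\theta_i)\le B^2\gamma$.

Given $\gamma$ and a set $U\subset V$, let $\kappa=M^2/\gamma$. At each visit to a state $y\in U$, let a bell ring with probability $\kappa/(d(y)+\kappa)$. The probability $\phi_U(x)$ that a bell ever rings for the walk from $x$ solves $(L+\kappa1_U)\phi_U=\kappa1_U$. Consequently,
\begin{equation}\label{soft}
\phi_U=Ga_U,\qquad a_U=\kappa(1-\phi_U)|_U=(G_{UU}+\kappa^{-1}I)^{-1}\mathbf 1 .
\end{equation}
Similarly, the place of the first ring for the walk from $u$ has the sub-probability law
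\begin{equation}\label{ring}
G_{uU}(G_{UU}+\kappa^{-1}I)^{-1}.
\end{equation}
We call $U$ a \emph{coarse grid} for an admissible triple $(u,i,\gamma)$ if
\begin{itemize}
\item[(G1)] every $y\in U$ has $R(y)\le M\theta_i$ and $G(u,y)\ge\gamma/4$;
\item[(G2)] every $z\in S_i$ with $G(u,z)\ge\gamma$ has $\phi_U(z)\ge1-1/M$.
\end{itemize}
Condition (G1) alone implies
\begin{equation}\label{grid}
\phi_U\le\frac{4G(u,\cdot)}{\gamma},\qquad\ce(\phi_U)\le\sum_ya_U(y)\le\frac4\gamma,\qquad1-\phi_U\le\frac4{M^2}\ \text{ on }U.
\end{equation}
The first bound is optional stopping, and the second follows from $\phi_U\le1$, used on $U$ and at $u$. For the third, $1-\phi_U(y)\le1-\phi_{\{y\}}(y)=1/(1+\kappa R(y))$ and $R(y)\ge G(u,y)\ge\gamma/4$.

A \emph{move} from $u$ chooses $(i,\gamma)$ uniformly and draws a coarse grid $U$ from some law depending on $(u,i,\gamma)$. With equal probabilities, it then makes a \emph{jump} to a state drawn from \eqref{ring}, or a \emph{flow move} to a flow sample of $\phi_U$. The result may be arbitrary if the triple is inadmissible, if $U$ is empty, or on the missing mass of \eqref{ring}. An \emph{ideal sampler} starts at $x$, makes a number of moves chosen uniformly from $\{0,\dots,n_*\}$, and outputs its position.

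The next lemma shows that a constant number of moves can stand in for a whole trajectory. Write
\[
\cn(u)=\{z\in V:G(u,z)\ge R(u)/B^2\}.
\]

\begin{lemma}\label{lem:cover}
There is a constant $n_*=n_*(\alpha)$ such that, on every $N$-network with $N\ge N_0(h,\alpha)$, the output $u$ of every ideal sampler started at $x$ has the following properties.

(a) For all $\Omega\subset V$ and $z\in\Omega$,
\begin{equation}\label{cover}
\Pr\big[u\in\Omega,\ z\in\cn(u)\big]\ge\frac1M\Big(\Pr\nolimits_x[\text{hit $z$ before leaving }\Omega]-\frac1N\Big).
\end{equation}

(b) If $\Pr_x[Z\in\cm]\ge1/11$, then with probability at least $1/(12M)$ the output satisfies $\Pr_u[Z\in\cm\cap\cn(u)]\ge1/M$.
\end{lemma}

The proof is in Appendix~\ref{app:cover}. It will matter that \eqref{cover} is linear in the hitting probability, since we apply it to rare events.

\medskip
\emph{Flow states. ---} The \emph{flow state} of a potential $\phi$ is the normalization of
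\begin{equation}\label{state}
\sum_{x,y\in V}\sqrt{c_{xy}/2}\,\big(\phi(x)-\phi(y)\big)\ket{x,y}+\sum_{x\in V}\sqrt{k(x)}\,\phi(x)\ket{x,\partial}.
\end{equation}
This vector has squared norm $\ce(\phi)$, and measuring its first register gives a flow sample. The following lemma is a variant of known results \cite{piddock,ap,arz}; Appendix~\ref{app:flow} gives a short proof.

\begin{lemma}\label{lem:flow}
In the network \eqref{net}, let $a\ge0$ be an explicitly given nonzero vector. With $\sqrt T\,\mathrm{poly}(1/\varepsilon,\log N)$ queries, and failure probability at most $N^{-20}$, one can estimate $a^{\mathsf T}Ga$ to relative error $\varepsilon$ and prepare the flow state of $Ga$ to error $\varepsilon$.
\end{lemma}

By polarization, this also estimates $G(x,y)$ to additive error $\co(\varepsilon)(R(x)+R(y))$. A move is therefore cheap once a small coarse grid is known. It remains to find the grids.

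\medskip
\emph{The multilevel approach. ---} Fix an integer $J\ge9$ and $N\ge3T/\pi_*$. Level $j\in\{0,\dots,J\}$ is the network \eqref{net} with time scale $T_j$ and parameters $M_j,B_j$, where
\[
\Lambda=T^{1/J},\qquad T_j=\Lambda^j,\qquad B_J=N^{1/J},\qquad B_{j-1}=B_j^{1/31},\qquad M_j=B_j^{1/15}.
\]
Note that $\Lambda\le B_J$. We construct algorithms $\ca_j$ in the order
\[
\ca_0\xrightarrow{\ \text{search}\ }\text{grids at level }1\xrightarrow{\ \text{moves}\ }\ca_1\xrightarrow{\ \text{search}\ }\cdots\xrightarrow{\ \text{search}\ }\text{grids at level }J\xrightarrow{\ \text{moves}\ }\ca_J .
\]
We call $\ca_j$ \emph{valid} if, for every starting state, it satisfies \eqref{cover} at level $j$ with $1/N$ replaced by $B_J^{-8}$.

Consider an admissible triple $(u,i,\gamma)$ at level $j\ge1$, and a set $U$ satisfying (G1). We call a state $y$ \emph{useful} if
\begin{equation}\label{useful}
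R(y)\le M_j\theta_i/2,\qquad G(u,y)\ge\gamma/2,\qquad1-\phi_U(y)\ge1/(2M_j).
\end{equation}

\begin{lemma}\label{lem:find}
Suppose that $\ca_{j-1}$ is valid and that $U$ violates (G2). Let $g=G(u,\cdot)$ at level $j$. If $\ca_{j-1}$ starts at a state drawn from $\mu=\frac12(1_{\{u\}}+\mu_g)$, then its output is useful with probability at least $1/(\Lambda B_j^8)$.
\end{lemma}

The proof is in Appendix~\ref{app:find}. Amplitude amplification turns the factor $\Lambda$ into $\sqrt\Lambda$. This is the source of the speedup: multiplying the time scale by $\Lambda$ multiplies the cost by little more than $\sqrt\Lambda$.

\medskip
\emph{Overall Computational Complexity. ---} We now add up the costs of the levels.

\begin{lemma}\label{lem:cost}
For $N\ge N_0(h,J)$ there is a valid algorithm $\ca_J$ that uses at most $N^{C/J}\sqrt T$ queries, where $C$ is an absolute constant. Its output is within total variation distance $B_J^{-10}$ of that of an ideal sampler at level $J$.
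\end{lemma}

\begin{proof}
At level $0$ the walk dies with probability at least $1/2$ per step. Let $\ca_0$ simulate $\lceil\log_2N\rceil$ steps and output a uniformly chosen visited state. It is valid because $z\in\cn(z)$.

Suppose that $\ca_{j-1}$ is valid and costs $C_{j-1}$ queries. Write $M=M_j$ and $B=B_j$, and fix an admissible triple. We build its grid from $U=\emptyset$ by adding states $y$ that satisfy the relaxed conditions
\begin{equation}\label{relaxed}
R(y)\le M\theta_i,\qquad G(u,y)\ge\gamma/4,\qquad1-\phi_U(y)\ge1/(4M).
\end{equation}
This preserves (G1), and $y\notin U$ by \eqref{grid}. By the Schur complement formula in \eqref{soft}, adding $y$ increases $\sum a_U$ by at least
\[
\frac{(1-\phi_U(y))^2}{R(y)+\kappa^{-1}}\ge\frac1{32M^3B^2\gamma}.
\]
Hence \eqref{grid} gives $|U|\le128M^3B^2<B^3$ throughout.

The entries of $G$ among $u$, $U$ and any $y$ with $R(y)\le M\theta_i$ are at most $MB^2\gamma$. The inverse matrix in \eqref{soft} has norm at most $M^2/\gamma$. Lemma~\ref{lem:flow} therefore determines $G(u,y)/\gamma$, $\phi_U(y)$, $\gamma a_U$ and the law \eqref{ring} to error $\varepsilon\,\mathrm{poly}(B)$. The flow state of $\phi_U$ is obtained to the same kind of error, because $\ce(\phi_U)\ge\phi_U(y)^2/R(y)\ge1/(2MB^2\gamma)$ for $y\in U$. Take $\varepsilon$ to be a sufficiently small fixed power of $1/B_J$. Then, for an absolute constant $c$, each of the following costs at most $B_J^c\sqrt{T_j}$ queries:
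\begin{itemize}
\item a sample from $\mu$, a jump, or a flow move, to error $B_J^{-11}$;
\item a test that accepts under \eqref{useful} and rejects when \eqref{relaxed} fails, with error probability at most $N^{-18}$.
\end{itemize}

To find a new grid point, we draw a state from $\mu$, run $\ca_{j-1}$ and apply the test, with all measurements deferred. If (G2) fails, Lemma~\ref{lem:find} and amplitude amplification \cite{bhmt} produce an accepted state with probability at least $1-N^{-18}$, using $\co(\sqrt\Lambda B^4\log N)$ runs. If nothing is found within this budget, we stop and return $U$. Since $r$ amplification steps increase the probability of any set of accepted outcomes by a factor of at most $(2r+1)^2$, the result is a coarse grid with probability at least $1-N^{-2}$.

Let $\ca_j$ be the sampler that uses these grids and moves, cut off at the same query budget on inadmissible triples. It is within distance $B_J^{-10}$ of the ideal sampler whose grids have the law just described, conditioned on (G1) and (G2). By Lemma~\ref{lem:cover} it is valid. It builds at most $n_*$ grids, each with fewer than $B^3$ points, so
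\[
C_j\le B_j^8\sqrt\Lambda\,\big(C_{j-1}+B_J^c\sqrt{T_j}\big),
\qquad\text{and hence}\qquad
\frac{C_j}{\sqrt{T_j}}\le B_j^8\Big(\frac{C_{j-1}}{\sqrt{T_{j-1}}}+B_J^{c+1}\Big).
\]
Finally, $\prod_jB_j^8\le B_J^9$, which gives $C_J\le(J+1)B_J^{c+10}\sqrt T$.
\end{proof}

\begin{theorem}\label{thm:mix}
Fix $h$ and $\eta>0$. Under the Main Assumption, given any $x_0\in V$ and the bounds $\delta$ and $\pi_*$, a quantum algorithm prepares a state within trace distance $\epsilon$ of $\ket\pi$ using
\[
\co_{h,\eta}\left(\frac1{\sqrt\delta}\Big(\frac1{\delta\pi_*}\Big)^{\eta}\log^2\frac2\epsilon\right)
\]
queries.
\end{theorem}

\begin{proof}
Take $T=\delta^{-1}\log(2/\pi_*)$ and $N=\max(3T/\pi_*,N_0)$. Write $B=B_J$ and $W=\sum_xm(x)$. For $s\ge T$ the spectral bound gives $e^{-s(I-P)}(x,y)\ge\pi(y)/2$. Therefore
\[
G(x,y)=\frac1{m(y)}\int_0^\infty e^{-s/T}e^{-s(I-P)}(x,y)\,ds\ge\frac T{6W}.
\]
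Thus $\nu_y\ge\pi/6$ for every $y$, and Lemma~\ref{lem:hub} applies to $\mu=\pi$ with $p\ge1/6$. Since $G\pi=T/W$, it gives a state $v$ with
\begin{equation}\label{hubv}
\frac T{WR(v)}=\Omega(\log^{-5}N),\qquad\text{and so}\qquad\min_x\Pr\nolimits_x[\text{hit }v]=\Omega(\log^{-5}N).
\end{equation}

Run $\ca_J$ from $x_0$. By validity with $\Omega=V$, its output $u$ has $v\in\cn(u)$ with probability at least $1/B$. In that case $R(u)\le B^2G(u,v)\le B^2R(v)$. Next prepare the flow state of $G(u,\cdot)$ to error $B^{-4}$. As $\sum_xm(x)G(u,x)=T$, the squared overlap of this flow state with $\ket\pi\ket\partial$ is
\begin{equation}\label{overlap}
\frac T{WR(u)}=\Omega\big(B^{-2}\log^{-5}N\big).
\end{equation}
Check that the second register is $\partial$, and apply the projector onto $\ket\pi$ to operator-norm error $\epsilon'$. This costs $\co(\delta^{-1/2}\log(1/\epsilon'))$ queries (Appendix~\ref{app:flow}).

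Take $\epsilon'$ to be a small constant times $\epsilon B^{-4}$. An attempt then succeeds with probability at least $B^{-4}$, and its output conditioned on success is within $\epsilon/2$ of $\ket\pi$. It suffices to make $\lceil B^4\log(2/\epsilon)\rceil$ attempts. The total cost is $N^{\co(1/J)}\delta^{-1/2}\log^2(2/\epsilon)$, with an absolute constant in the exponent. Since $3T/\pi_*=\co((\delta\pi_*)^{-2})$, a sufficiently large $J$ proves the theorem.
\end{proof}

\begin{theorem}\label{thm:search}
Fix $h$ and $\eta>0$. Under the Main Assumption, suppose that we are given $x_0$, $\pi_*$, and an upper bound $H\ge1$ on the expected time for $P$ to reach $\cm$ from $x_0$. A quantum algorithm finds a state in $\cm$ with probability at least $2/3$ using $\co_{h,\eta}\big(\sqrt H\,(H/\pi_*)^\eta\big)$ queries.
\end{theorem}

\begin{proof}
Take $T=2H$, $N=\max(3T/\pi_*,N_0)$, $M=M_J$ and $B=B_J$. The chain reaches $\cm$ within $T$ steps with probability at least $1/2$. The walk survives until then with probability at least $1/e$, and dies at the next step with probability at least $1/2$. Hence $\Pr_{x_0}[Z\in\cm]\ge1/11$.

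By Lemmas~\ref{lem:cover}(b) and \ref{lem:cost}, with probability at least $1/(13M)$ the output $u$ of $\ca_J$ satisfies $\sum_{z\in\cm\cap\cn(u)}G(u,z)k(z)\ge1/M$. By \eqref{flow}, a flow sample of $G(u,\cdot)$ is then marked with probability at least
\[
\sum_{z\in\cm\cap\cn(u)}\frac{k(z)G(u,z)^2}{R(u)}\ge\frac1{MB^2}.
\]
We draw it to error $B^{-4}$, repeat the procedure $B^3$ times, and choose $J$ large.
\end{proof}

\emph{Optimality and slowly varying chains. ---} The exponent $1/2$ in Theorem~\ref{thm:mix} cannot be lowered, and no classical algorithm matches it. Take a star with $n$ leaves and unit conductances, and attach a loop of weight $2n$ to one unknown leaf. This leaf has stationary probability above $1/2$, and $\pi_*=1/(4n)$. Bounding the variance of a function by its mean square distance from its value at the center shows that the gap is at least $\delta=1/(2n+1)$. Sampling to error $1/4$ solves unstructured search. It thus needs $\Omega(\delta^{-1/2})$ quantum queries \cite{bbbv} and $\Omega(\delta^{-1})$ classical queries, while Theorem~\ref{thm:mix} uses $\co(\delta^{-1/2-2\eta})$.

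The polynomial overhead arises only in locating a good state. If the state $v$ of \eqref{hubv} is supplied, the overlap in \eqref{overlap} is $\Omega(\log^{-5}N)$, and $\delta^{-1/2}\mathrm{polylog}(N/\epsilon)$ queries suffice.

The state $u$ also gives a slowly varying sequence of the kind sought in \cite{li}, with one intermediate chain. Add a loop of weight $W$ at $u$. The new stationary distribution is $\pi'=\frac12(\pi+1_{\{u\}})$, and $\ket{\pi'}$ has squared overlap at least $1/2$ with both $\ket u$ and $\ket\pi$. The inequality $f(u)^2\le R(u)\ce(f)$, applied to functions of $\pi$-mean zero, shows that the new gap is at least $1/(\delta^{-1}+2WR(u))\ge\delta N^{-\co(1/J)}$.

\medskip
\emph{Summary.} For reversible chains on graphs excluding a fixed minor, a warm start can be computed from one initial state at almost the square root of the classical mixing cost. Two limitations should be kept in mind. First, the overhead is an arbitrarily small power of $1/(\delta\pi_*)$, with a constant that grows very quickly as $\eta\to0$. We have not proved a polylogarithmic overhead from a cold start, and the bound is almost quadratically better than the classical one only when $1/\pi_*$ is polynomial in $1/\delta$. Second, three-dimensional meshes and stencils with crossing edges generally contain large complete minors, so the theorems do not cover all the discretizations considered in \cite{li}.

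\newpage
\appendix

\section{Existence of a hub in Lemma \ref{lem:hub}}\label{app:hub}

We may assume that $\mu$ is a probability measure: if it has mass $s\le1$, normalizing replaces $p$ by $p/s^2$, and $s(p/s^2)^4\ge p^4$. Let $g=G\mu$, and discard the components of the graph on which $g=0$. For an edge $e=xy$ within $V$, write $|\nabla_ef|=|f(x)-f(y)|$, and put
\[
w_e=c_e\big(g(x)+g(y)\big),\qquad Q(f)=\sum_ew_e|\nabla_ef|^2.
\]
Thus $w_e$ is the expected number of crossings of $e$ by the walk started from $\mu$.

\medskip
\emph{Step 1: a variational bound.} Let $\psi=\sqrt g$. By \eqref{hit} and Dirichlet's principle, $\Pr_\mu[\text{hit }v]=g(v)/R(v)$ is the minimum of $\ce(\psi f)$ over $f$ with $f(v)=1$. Expanding gives
\[
\ce(\psi f)=\sum_{e=xy}c_e\psi(x)\psi(y)|\nabla_ef|^2+\sum_x(\psi L\psi)(x)f(x)^2,\qquad2\psi L\psi=\mu+\Gamma_\psi .
\]
Now $f(x)^2+f(y)^2\ge\frac12|\nabla_ef|^2$ and $\psi(x)\psi(y)+\frac14|\nabla_e\psi|^2\ge\frac14(g(x)+g(y))$. Therefore
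\begin{equation}\label{var}
\Pr\nolimits_\mu[\text{hit }v]\ge\frac14\min_{f(v)=1}\Big(Q(f)+\sum_x\mu(x)f(x)^2\Big).
\end{equation}

\emph{Step 2: displacement of the walk.} We claim that for every $f$,
\begin{equation}\label{disp}
\E_\mu|f(Z)-f(X_0)|=\co\big(\sqrt{Q(f)\log N}\big).
\end{equation}
We use a forward and a backward martingale, as in \cite{lz}. The trajectory read backward from $Z$ is a Markov chain. It moves from $x$ to $y$ with probability $c_{xy}g(y)/(d(x)g(x))$, and stops with probability $\mu(x)/(d(x)g(x))$. Count the increment of $f$ as zero when either chain stops. The two drifts are
\[
b(x)=\sum_{y\in V}\frac{c_{xy}}{d(x)}\big(f(y)-f(x)\big),\qquad\hat b(x)=\sum_{y\in V}\frac{c_{xy}g(y)}{d(x)g(x)}\big(f(y)-f(x)\big).
\]
The variables $Y=f(Z)-f(X_0)-\sum_tb(X_t)$ and $\hat Y=f(X_0)-f(Z)-\sum_t\hat b(X_t)$ are terminal values of martingales, and each has second moment at most $Q(f)$. Moreover,
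\[
2\big(f(Z)-f(X_0)\big)=Y-\hat Y+\sum_t(b-\hat b)(X_t),
\]
and
\[
\E\sum_t|b-\hat b|(X_t)\le2\sum_ec_e|\nabla_eg||\nabla_ef|\le2\sqrt{Q(f)F},\qquad F=\sum_{e=xy}\frac{c_e|\nabla_eg|^2}{g(x)+g(y)}.
\]
Testing $Lg=\mu$ against $\log(1+Ng)$, and using $g\le N$, gives
\[
\sum_{e=xy}\frac{c_e|\nabla_eg|^2}{N^{-1}+g(x)+g(y)}\le\log(1+N^2).
\]
The edges with $g(x)+g(y)<1/N$ contribute at most $1$ to $F$. Hence $F\le1+2\log(1+N^2)$, which proves \eqref{disp}.

\medskip
\emph{Step 3: a random path with small congestion.} Steps 3 and 4 adapt \cite{blr}. Let $\omega(y,y')=\mu(y)\mu(y')\ov(y,y')/p$. The triangle inequality gives
\[
\ov(y,y')|f(y)-f(y')|\le\E_y|f(Z)-f(y)|+\E_{y'}|f(Z)-f(y')|.
\]
By \eqref{disp}, $\E_\omega|f(y)-f(y')|=\co(p^{-1}\sqrt{Q(f)\log N})$.

Among random simple paths whose endpoints have law $\omega$, choose one that minimizes $A=\sum_e\rho_e^2/w_e$, where $\rho_e$ is the probability of using $e$. A path may be a single vertex. Give $e$ the length $\rho_e/w_e$. By first-order optimality the paths are shortest paths, so $A=\E_\omega\,\mathrm{dist}(y,y')$.

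Bourgain's embedding \cite{bourgain}, applied in each component, gives a random $1$-Lipschitz function with $\E|f(y)-f(y')|\ge\mathrm{dist}(y,y')/\co(\log N)$ for all pairs in that component. Every $1$-Lipschitz function has $Q(f)\le A$. Hence $A=\co(p^{-1}\sqrt A\log^{3/2}N)$, that is,
\begin{equation}\label{cong}
A=\co(p^{-2}\log^3N).
\end{equation}
By Carath\'eodory's theorem, applied to each pair of endpoints, we may assume that at most $N^4$ paths have positive probability.

\medskip
\emph{Step 4: two such paths often intersect.} Let $\chi$ be the probability that two independent copies of the path share a vertex. We show that $\chi=\Omega_h(p)$.

We use \cite[Lemma 3.2]{blr}. Suppose that the vertices of a bipartite graph of minimum degree at least two are mapped to terminals in our graph, and its edges to paths between the corresponding terminals. If edges without a common endpoint have disjoint paths, then the bipartite graph is a minor of our graph. (These hypotheses force the terminals to be distinct.) A graph of large average degree has a bipartite subgraph of large minimum degree, and this subgraph has a $K_h$ minor \cite{thomason}. Thus any graph on $s$ vertices that is represented by paths with the same disjointness property has at most $Ds$ edges, for some $D=D(h)\ge1$.

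Draw $y_1,\dots,y_s$ independently from $\mu$. Keep each pair $i<j$ independently with probability $\ov(y_i,y_j)$, and join it by the random path conditioned on these endpoints. For every two kept pairs with four distinct indices and intersecting paths, delete one of them. Taking expectations gives
\[
p\binom s2-\frac{p^2\chi s^4}8\le Ds.
\]
For $s=\lceil4D/p\rceil+1$ this yields $\chi\ge8D/(p^2s^3)=\Omega_h(p)$.

\medskip
\emph{Step 5: routing from one vertex.} Let $n=\lceil4N^4/\chi\rceil$, and make a list in which a path of probability $q$ appears $\lfloor nq\rfloor$ times. At most $n\rho_e$ entries use $e$, and at most $n\mu(y)/p$ entries start at $y$. Rounding loses probability at most $\chi/4$, so at least $\chi n^2/2$ ordered pairs of entries intersect, counting pairs $(i,i)$.

Repeatedly delete any entry that intersects fewer than $\Delta=\chi n/4$ remaining entries. Fewer than $2\Delta n$ pairs are lost. The remaining set $I$ of ordered intersecting pairs is thus nonempty. Every remaining entry has at least $\Delta$ partners, and $|I|\ge\Delta^2$.

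For $(i,j)\in I$, fix a common vertex $v_{ij}=v_{ji}$ of the two paths. Order the partners $j$ of $i$ by the position of $v_{ij}$ along path $i$. For each $0\le r\le r_0=\lfloor\log_2\Delta\rfloor=\co(\log N)$, cut this ordered list into consecutive \emph{$r$-blocks} with sizes in $[2^r,2^{r+1})$.

Start at $v_{ij}$ for a uniformly random pair $(i,j)\in I$. At stage $r=0,\dots,r_0$, with current pair $(i,j)$, choose $j'$ uniformly in the $r$-block of $j$. Travel along path $i$ from $v_{ij}$ to $v_{ij'}$, and replace the pair by $(j',i)$. Every stage preserves the uniform distribution on $I$. At the last stage $r_0+1$, travel along the first path of the current pair to its starting point.

Let $\beta_r(e)$ be the probability that stage $r$ uses $e$, conditional on the initial pair. Under this conditioning, any given entry is the one used at stage $r$ with probability at most $2^{1-r}$. Also, on each path through $e$, at most one $r$-block has its vertices $v_{ij}$ on both sides of $e$. These two facts give
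\[
\beta_r(e)\le2^{1-r}n\rho_e\quad(r\le r_0+1),\qquad\E\beta_r(e)\le\frac{2^{r+1}n\rho_e}{\Delta^2}\quad(r\le r_0).
\]
Multiplying them gives $\E\beta_r(e)^2\le64\rho_e^2/\chi^2$ for $r\le r_0$. For $r=r_0+1$ the first bound alone gives the same result. Hence some initial pair, with vertex $v$, satisfies
\[
\sum_e\frac{\beta(e)^2}{w_e}\le\frac{64(r_0+2)^2A}{\chi^2},\qquad\beta=\sum_r\beta_r .
\]
Given this pair, the final vertex has law at most $2^{-r_0}n\mu/p\le8\mu/(\chi p)$. Summing the increments of $f$ along the route, we obtain
\[
|f(v)|\le\sum_e\beta(e)|\nabla_ef|+\Big(\frac8{\chi p}\sum_x\mu(x)f(x)^2\Big)^{1/2}.
\]
By Cauchy--Schwarz, \eqref{cong} and Step 4, we have $f(v)^2\le\co_h(p^{-4}\log^5N)\,(Q(f)+\sum\mu f^2)$. Together with \eqref{var}, this proves the lemma. \qed

\section{Covering the trajectory in Lemma \ref{lem:cover}}\label{app:cover}

Constants in this appendix may depend on $h$ and $\alpha$. Stopping times refer to a filtration that may contain auxiliary randomness, and for which the walk is Markov.

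\medskip
\emph{Step 1: long runs are unlikely.} Stopping times $\tau_0\le\dots\le\tau_r$ form an \emph{$\ell$-run} if
\begin{itemize}
\item they are finite, and the walk stays in $\Omega=V\setminus S_{\ell+2}$ throughout $[\tau_0,\tau_r]$;
\item for every $j<r$, there is $t\in[\tau_j,\tau_{j+1}]$ with $G(X_{\tau_j},X_t)<\theta_\ell/B$.
\end{itemize}

\begin{lemma}\label{lem:run}
There is an integer $r=r(\alpha)\ge3/\alpha$ such that any given stopping times $\tau_0\le\dots\le\tau_r$ form an $\ell$-run with probability at most $N^{-2}$.
\end{lemma}

\begin{proof}
First consider $r_1=\lfloor1/\alpha\rfloor+2$ in place of $r$. Put $z_*=X_{\tau_{r_1}}$ and
\[
p_j(z)=\Pr[\text{run},\ z_*=z\mid\mathcal F_{\tau_j}].
\]
Condition on $\mathcal F_{\tau_j}$. Let $\mu$ be the law of $X_{\tau_{j+1}}$, restricted to the event that the run conditions hold up to $\tau_{j+1}$. Outside this event $p_{j+1}=0$. By \eqref{maxp} and optional stopping, $G\mu\le\theta_\ell/B$. Every $v\in\Omega$ has $R(v)>\theta_\ell/M^2$, so it is hit from $\mu$ with probability at most $M^{-13}$. Lemma~\ref{lem:hub}, applied to the network on $\Omega$, now gives
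\[
\sum_{y,y'}\mu(y)\mu(y')\,\ov^\Omega(y,y')\le M^{-3}.
\]

If $y=X_{\tau_{j+1}}\in\Omega$, the strong Markov property at $\tau_{r_1}$ gives $\nu^\Omega_y\ge\sum_zp_{j+1}(z)\nu^\Omega_z$. Hence two conditionally independent copies of $p_{j+1}$ satisfy $\E\sum_z\min(p_{j+1}(z),p'_{j+1}(z))\le M^{-3}$. Put $q(z)=p_{j+1}(z)$ if $p_{j+1}(z)\le Mp_j(z)$, and $q(z)=0$ otherwise. Where $p_j>0$ we have $\min(q,q')\ge qq'/(Mp_j)$. By Cauchy--Schwarz,
\[
M^{-3}\ge\sum_{z:\,p_j(z)>0}\frac{(\E q(z))^2}{Mp_j(z)}\ge\frac1M\Big(\sum_z\E q(z)\Big)^2.
\]
In other words, the probability of a run with $p_{j+1}(z_*)\le Mp_j(z_*)$ is at most $1/M$.

The probability of a run with $p_0(z_*)\le1/(NM)$ is also at most $1/M$. A run with none of these properties would have $p_{r_1}(z_*)>M^{r_1}/(NM)>1$. Therefore the probability of a run, conditional on $\mathcal F_{\tau_0}$, is at most $(r_1+1)/M$. Apply this to $\lceil3/\alpha\rceil$ consecutive blocks, with $r=r_1\lceil3/\alpha\rceil$.
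\end{proof}

\emph{Step 2: a clock.} For a nonempty coarse grid with $\phi=\phi_U$, define
\[
q_t=\big(\phi(X_t)-\phi(X_{t-1})\big)^2+\Gamma_\phi(X_t)/d(X_t),
\]
where the second term is zero at $\partial$. From any starting state, the following hold with probability $1-N^{-\omega(1)}$:
\begin{itemize}
\item[(C1)] $\sum_{t\ge1}q_t\le\log^2N$;
\item[(C2)] if $s<s'$, $\phi(X_s)\ge3/4$ and $\phi(X_{s'})\le1/4$, then $\sum_{s<t\le s'}q_t\ge\log^{-2}N$.
\end{itemize}
For (C1), we have $q_t\le2$, and by \eqref{qv} the expected total from any state is at most $4$. Markov's inequality and the strong Markov property then give an exponential tail.

For (C2), we may take $s$ to be the last time before $s'$ with $\phi\ge3/4$. If $\phi(X_{s+1})<1/2$, then $q_{s+1}\ge1/16$. Otherwise $\phi$ falls by at least $1/4$ between $s+1$ and $s'$, and by \eqref{grid} the walk avoids $U$ during this time. Started at a fixed time and stopped on hitting $U$, the decrease $Y_t$ of $\phi(X_t)$ is a martingale. Let $V_t$ be the sum of its squared increments and of their conditional expectations. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp(\lambda Y_t-\lambda^2V_t/2)$ is a supermartingale (compare \cite{bt}). With $\lambda=\frac14\log^2N$, the probability that $Y_t\ge1/4$ and $V_t<\log^{-2}N$ for some $t$ is at most $\exp(-\frac1{32}\log^2N)$. The walk dies within $N^3$ steps except with probability $e^{-N}$, so a union bound over starting times proves (C2).

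\medskip
\emph{Step 3: moves as stopping times.} We define times $0=\tau_0\le\tau_1\le\dots\le\tau_{n_*}$ and \emph{centers} $u_n=X_{\tau_n}$ along the walk from $x$. Let $\sigma_n(\gamma)$ be the first time $t\ge\tau_n$ with $G(u_n,X_t)<\gamma$.

At move $n$, draw a coarse grid for every admissible triple $(u_n,i,\gamma)$, from the laws used by the sampler, and give each grid its own independent bells. Then make a \emph{choice}: a uniform pair $(i,\gamma)$, a uniform type of move, and a uniform number $\xi\in(0,\log^2N]$.
\begin{itemize}
\item For a jump, $\tau_{n+1}$ is the first time $t\ge\tau_n$ at which a bell of the chosen grid rings.
\item For a flow move, $\tau_{n+1}$ is the first $t$ with $\sum_{\sigma_n(2\gamma)<t'\le t}q_{t'}\ge\xi$.
\end{itemize}
If this time is undefined, or if $u_n=\partial$, put $\tau_{n+1}=\infty$ and $u_{n+1}=\partial$. Call the resulting law $\PP$.

A jump has the law \eqref{ring}. For a flow move, \eqref{maxp} bounds the expected number of visits to any state $y$ from time $\sigma_n(2\gamma)$ onward by $2\gamma d(y)$. The probability of landing at $y\in V$ is therefore at most
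\[
\frac1{\log^2N}\,\E\sum_{t>\sigma_n(2\gamma)}q_t1_{\{X_t=y\}}\le\frac{4\gamma\Gamma_\phi(y)}{\log^2N}\le\frac{\gamma\Gamma_\phi(y)}8\le\mu_\phi(y),
\]
by \eqref{flow} and \eqref{grid}. Thus the output $u$ of the ideal sampler satisfies
\begin{equation}\label{dom}
\Pr[u\in E]\ge\frac1{n_*+1}\sum_{n=0}^{n_*}\PP[u_n\in E]\qquad\text{for every }E\subset V.
\end{equation}

\emph{Step 4: guided choices.} We define a second law $\QQ$ on the same space. The whole walk is drawn first, and the grids and bells are drawn as before. The choices, however, may now depend on the future.

Let the current center $u=u_n$ have rank $\ell$, and write $g=G(u,\cdot)$ and $\sigma=\sigma_n$. Let $\gamma_\ell$ be the largest power of two not exceeding $\theta_\ell/B$, and put $\gamma_i=128^{\ell-i}\gamma_\ell$ for $i\ge\ell$. For $i\le\ell_*+1$ these numbers are at least $\theta_\ell/B^2$, so all triples used below are admissible. Define the \emph{index} of the move to be the largest $i\ge\ell$ such that the walk visits $S_i$ during $[\tau_n,\sigma(\gamma_i))$. It exists because $g(u)>\theta_\ell/M$, so that $i=\ell$ qualifies.

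\begin{itemize}
\item Suppose that $i\ge\ell+2$ and a bell of the grid for $(u,i,\gamma_i)$ rings during $[\tau_n,\sigma(\gamma_i/8))$. Then choose the jump with this grid. By (G1), the new center has rank at least $i-1>\ell$.
\item Otherwise choose a flow move, and call it a \emph{miss} if $i\ge\ell+2$. Let $s$ be the last visit to $S_\ell$ during $[\tau_n,\sigma(\gamma_i/8))$, and let $s'=\sigma(\gamma_{i+1})$. Let $\gamma$ be the power of two with $\gamma\le g(X_s)<2\gamma$. Use the grid for $(u,\ell,\gamma)$, and draw $\xi$ uniformly among the values that give $\tau_{n+1}\in(s,s']$.
\end{itemize}

In the second case, $\gamma\ge\gamma_i/8$ and $\sigma(2\gamma)\le s<s'$. By (G2), $\phi(X_s)\ge3/4$, and by \eqref{grid}, $\phi(X_{s'})\le4\gamma_{i+1}/\gamma\le1/4$. If (C1) and (C2) hold for this grid and the walk after $\tau_n$, the permitted values of $\xi$ therefore form an interval of length at least $\log^{-2}N$. If either condition fails, we declare a \emph{breakdown} and make this and all later choices uniformly.

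Each guided choice has density $\co(\log^5N)$ with respect to a uniform one. Hence
\begin{equation}\label{dens}
\QQ\le(\log N)^{6n_*}\,\PP,
\end{equation}
while the walk has the same law under both measures. By Step 2 and \eqref{dens}, a breakdown has $\QQ$-probability $N^{-\omega(1)}$. In its absence, $\tau_n<\tau_{n+1}\le\sigma(\gamma_{i+1})$, and the following hold.
\begin{itemize}
\item[(P1)] During $[\tau_n,\tau_{n+1})$ the walk stays in $\cn(u_n)$ and avoids $S_{i+1}$.
\item[(P2)] After a flow move, every visit to $S_\ell$ at a time $t\ge\tau_{n+1}$ has $t\ge\sigma_n(\gamma_i/8)$.
\end{itemize}
Here (P1) uses $\gamma_{i+1}\ge R(u)/B^2$ and the maximality of $i$, and (P2) follows from $\tau_{n+1}>s$.

\medskip
\emph{Step 5: there are few misses.} Work under $\PP$, and fix $n$ and $i$. Let $t_n$ be the first visit to $S_i$ during $[\tau_n,\sigma_n(\gamma_i))$, and let $t'_n=\sigma_n(\gamma_i/8)$. Let $F_n$ be the event that $u_n$ has rank at most $i-2$, that $t_n$ exists, and that no bell of the grid for $(u_n,i,\gamma_i)$ rings during $[t_n,t'_n)$.

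From time $t_n$, the probability that no bell ever rings is at most $1/M$, by (G2). From time $t'_n$ it is at least $1/2$, by \eqref{grid}. Thus $F_n$ has probability at most $2/M$, conditional on the walk up to $t_n$, on this grid, and on the auxiliary randomness of earlier moves. For fixed $n_1<\dots<n_r$, the probability that all $F_{n_j}$ occur, with $t'_{n_j}\le t_{n_{j+1}}$ for each $j$, is therefore at most $(2/M)^r\le N^{-2}$.

Under $\QQ$, any $r$ misses of index $i$ produce such an event, by (P2). There are only constantly many choices of indices and of move numbers. By \eqref{dens} and Lemma~\ref{lem:run}, the following therefore hold together with $\QQ$-probability at least $1-1/N$: there is no breakdown, there are fewer than $r$ misses of each index, and no $r+1$ of the times $\tau_n$ form an $\ell$-run for any $\ell\le\ell_*$. Call this the \emph{good event}.

\medskip
\emph{Step 6: counting the moves.} Assume the good event. A \emph{stretch} is a sequence of consecutive centers in $V$ with no miss between them. Consider a stretch whose highest rank is $\ell$. Every move within it has index at most $\ell+1$. For a flow move this holds because it is not a miss, and for a jump because the new rank is at least the index minus one. By (P1), the walk avoids $S_{\ell+2}$ throughout the stretch.

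A move within the stretch from a center of rank $\ell$ is a flow move, because jumps increase the rank. By (P2), the times of the centers of rank $\ell$ form an $\ell$-run. So there are at most $r$ of them. They cut the stretch into at most $r+1$ stretches of lower highest rank. By induction, a stretch has fewer than $(r+1)^{\ell_*+1}$ centers.

The misses cut the sequence of centers into at most $r(\ell_*+1)$ stretches. Put
\[
n_*=r(\ell_*+1)(r+1)^{\ell_*+1},
\]
which depends only on $\alpha$. Then $u_{n_*}=\partial$ on the good event. By (P1), every state $X_t\in V$ of the trajectory lies in $\cn(u_n)$ for some center with $\tau_n\le t$.

\medskip
\emph{Step 7: conclusion.} For large $N$, \eqref{dom} and \eqref{dens} give
\[
\Pr[u\in E]\ge M^{-1}\,\QQ[u_n\in E\text{ for some }n].
\]
For (a), take $E=\{u\in\Omega:z\in\cn(u)\}$. If the good event holds and the walk hits $z$ before leaving $\Omega$, then some center lies in $E$.

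For (b), take $E=\{u:\Pr_u[Z\in\cm\cap\cn(u)]\ge1/M\}$. By the strong Markov property, the $\PP$-probability that $Z\in\cm\cap\cn(u_n)$ for some center $u_n\in V\setminus E$ is at most $(n_*+1)/M$. By \eqref{dens}, its $\QQ$-probability is $o(1)$. On the good event $Z$ lies in some $\cn(u_n)$. Hence some center lies in $E$ with $\QQ$-probability at least $1/11-o(1)\ge1/12$. \qed

\section{Preparation of flow states in Lemma \ref{lem:flow}}\label{app:flow}

We use the following consequence of quantum singular value transformation \cite{gslw}. Suppose that a matrix has a block encoding with constant normalization, and that its nonzero singular values are at least $s$. Then the projector onto its kernel can be block encoded to error $\varepsilon$ with $\co(s^{-1}\log(1/\varepsilon))$ uses of that encoding.

Let $\mathsf D$ be the linear map that sends $\sum_x\sqrt{m(x)}\phi(x)\ket x$ to the vector \eqref{state}, for arbitrary $\phi$. Its first component is the query map followed by $(I-\mathrm{SWAP})/\sqrt2$. Its second component is multiplication by $(T^{-1}+1_\cm)^{1/2}$. So $\mathsf D$ has a block encoding with $\co(1)$ queries, and $\mathsf D^\dagger\mathsf D=m^{-1/2}Lm^{-1/2}$ has its spectrum in $[1/T,4]$. The first component alone has kernel spanned by $\ket\pi$, and its nonzero singular values are at least $\sqrt\delta$. This gives the projector used in Theorem~\ref{thm:mix}.

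Let $b=m^{-1/2}a$. We record the weight $m(y)$ whenever a state $y$ is listed, so $b$ is known explicitly. The vector \eqref{state} for $\phi=Ga$ is $\zeta=\mathsf D(\mathsf D^\dagger\mathsf D)^{-1}b$. It is the solution of least norm of $\mathsf D^\dagger\zeta=b$, and
\[
\|\zeta\|^2=a^{\mathsf T}Ga,\qquad\|b\|/2\le\|\zeta\|\le\sqrt T\,\|b\|.
\]
As in \cite{dalzell}, consider the matrix $[\,\mathsf D^\dagger,\ -b/t\,]$ for $t\ge\|b\|/2$. It has a block encoding with constant normalization, and its nonzero singular values are at least $T^{-1/2}$. The projection of $(0,1)$ onto its kernel is proportional to $(\zeta/t,1)$ and has squared norm $t^2/(t^2+\|\zeta\|^2)$.

Estimating this probability by repetition, for $\co(\log N)$ dyadic values of $t$, gives a value of $t$ within a constant factor of $\|\zeta\|$. For this $t$, another $\co(\varepsilon^{-2}\log N)$ repetitions estimate $\|\zeta\|^2$ to relative error $\varepsilon$. Projecting, and then rejecting the extra coordinate, prepares $\zeta/\|\zeta\|$ with constant probability, so $\co(\log N)$ attempts suffice. \qed

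\section{Finding a new grid point in Lemma \ref{lem:find}}\label{app:find}

Unprimed quantities refer to level $j$, and primed quantities to level $j-1$. Since (G2) fails, there is a state $z$ with $R(z)\le\theta_i$, $g(z)\ge\gamma$ and $1-\phi_U(z)>1/M$. Let
\[
\Omega=\{y\in V:\ g(y)\ge\gamma/2,\ 1-\phi_U(y)\ge1/(2M)\}.
\]
This set contains $z$, and it is disjoint from $U$ by \eqref{grid}. Since $\ce(g)=\|g\|_\infty=R(u)\le B^2\gamma$, the bounds \eqref{flow} and \eqref{qv} give
\begin{equation}\label{mu}
\frac{mg^2}{T_j}\le\Gamma_g\le4B^2\gamma\,\mu,\qquad G\mu\le2g.
\end{equation}

Start the walk at $z$, and let $\tau$ be its exit time from $\Omega$, with death counted as an exit. Up to $\tau$, the process $1-\phi_U(X_t)$ is a martingale with values in $[0,1]$. Hence $1-\phi_U(X_\tau)\ge1/(2M)$ with probability at least $1/(2M)$. On this event $g(X_\tau)<\gamma/2$, so $g$ has fallen by more than $\gamma/2$.

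Because $Lg=1_{\{u\}}$, the Doob decomposition reads $g(X_\tau)-g(z)=Y-A$. Here $A\ge0$ has mean $(G^\Omega1_{\{u\}})(z)$, and the martingale part satisfies $\E Y^2\le(G^\Omega\Gamma_g)(z)$. By the inequalities of Markov and Chebyshev, and by \eqref{mu},
\[
\frac1{2M}\le\frac4\gamma(G^\Omega1_{\{u\}})(z)+\frac{16}{\gamma^2}(G^\Omega\Gamma_g)(z)\le\frac{72B^2}\gamma(G^\Omega\mu)(z).
\]

We now pass to the lower level, where $L'=L+(\Lambda-1)m/T_j$. On $\Omega$ we have $g\le2g^2/\gamma$, so \eqref{mu} gives $mG^\Omega\mu/T_j\le16B^2\mu$ there. The resolvent identity yields
\[
G^\Omega\mu=(G')^\Omega\Big(\mu+\frac{\Lambda-1}{T_j}\,m\,G^\Omega\mu\Big)\le17\Lambda B^2\,(G')^\Omega\mu .
\]
Also $(G')^\Omega(z,z)\le R(z)\le B^2\gamma$. So the walk of level $j-1$, started from $\mu$, hits $z$ before leaving $\Omega$ with probability
\[
\frac{((G')^\Omega\mu)(z)}{(G')^\Omega(z,z)}\ge\frac1{2448\,\Lambda MB^6}\ge\frac2{\Lambda B^7}.
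\]
Since $B_J^{-8}\le1/(\Lambda B^7)$ and $\ca_{j-1}$ is valid, its output $y$ satisfies $y\in\Omega$ and $z\in\cn'(y)$ with probability at least $1/(M'\Lambda B^7)\ge1/(\Lambda B^8)$.

For such an output, the last two conditions in \eqref{useful} hold by the definition of $\Omega$. Hitting probabilities increase when the killing is reduced, so \eqref{hit} gives
\[
\frac{G(z,y)}{R(y)}\ge\frac{G'(z,y)}{R'(y)}\ge\frac1{(B')^2}.
\]
Therefore $R(y)\le(B')^2R(z)\le M^{30/31}\theta_i\le M\theta_i/2$, and $y$ is useful. \qed

\end{document}
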